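# NO STRONGLY POLYNOMIAL ARITHMETIC ALGORITHM FINDS THE OPTIMAL BASE-STOCK LEVEL UNDER LIMITED PRODUCTION CAPACITY

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper asks how much computation is needed to find the optimal modified base-stock level of a stationary, capacitated inventory model with discounted costs. Demand takes the values $0,\dots,m$, the capacity is an integer $b$ with $0<b<m$, and the discount factor and linear cost rates are fixed. Algorithms act on the demand probabilities only through the four arithmetic operations and comparisons. We prove, with no complexity-theoretic hypothesis, that a class of pairs $(m,b)$ has a strongly polynomial algorithm of this kind if and only if $\min(b,m-b)$ is bounded on it. If intermediate numbers must stay polynomially short, finding an $\epsilon$-optimal level takes $\min\{\log(1/\epsilon),\binom mb\}^{\Theta(1)}$ steps, up to factors polynomial in $m$.

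## 1. Introduction.

This paper concerns the model of Federgruen and Zipkin [10]: one item, periodic review, i.i.d. demands, full backlogging, and at most $b$ units produced per period. They proved that infinite-horizon discounted cost is minimized by a modified base-stock policy, so the whole solution is one critical number. They reach that number as a limit over finite horizons, and they characterize it partially through an infinite series (their Theorems 4 and 7). Without the capacity limit neither device is needed. For linear holding and backorder costs, one adds up demand probabilities until the sum passes a critical ratio.

Our goal is to determine whether the capacitated model has a comparable finite rule. Let demand take the values $0,\dots,m$, with $0<b<m$, and fix the discount factor and the linear cost rates. We consider algorithms that use arithmetic and comparisons, without rounding or access to digits, and we obtain three results.

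(i) Any finite system of polynomial inequalities in the demand probabilities that describes the switch between two consecutive levels in $\{0,\dots,m\}$ contains one of degree at least $\binom mb/m$. For $m=100$ and $b=50$, the boundary between holding no stock and holding some has degree about $5\times10^{28}$. Without the capacity limit it is a hyperplane.

(ii) An algorithm whose numbers stay polynomially short needs $\min\{\log(1/\epsilon),\binom mb\}^{\Omega(1)}$ steps, up to a factor $O(m)$, to find an $\epsilon$-optimal level. This holds even with randomization. In particular, no exact algorithm is strongly polynomial.

(iii) The bound in (ii) is attained up to a polynomial. Thus, in this model of computation, the finite-horizon approximation of [10] can be improved at most polynomially until $\log(1/\epsilon)$ reaches $\binom mb$.

See Tayur [15] for the computation of the critical number through the shortfall process, and Glasserman [11] for bounds and asymptotics. The closest hardness results we know are reductions. Halman et al. [12] prove #P-hardness of a single-item problem, using time-varying demands with exponentially large values. Etessami, Wojtczak and Yannakakis [8] reduce the square-root-sum problem to threshold questions for quasi-birth-death processes with many phases. Our bound is unconditional, and it concerns one stationary demand distribution whose values are all listed.

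The unconditional bounds in [1] and [17] apply to interior-point methods. Hochbaum [13] rules out strongly polynomial algorithms for nonlinear allocation, where the number of steps is unbounded even in fixed dimension. Here the answer is one of $O(m)$ integers, and a bounded algorithm exists for each $m$. The result also contrasts with Ye's theorem [16] that finite Markov decision problems with a fixed discount factor are strongly polynomial. That theorem covers every truncation of our model to polynomially many states.

The proofs use three borrowed tools: the root method for bulk-service queues (Bailey [2]), the generic-path argument for computation trees (see [6]), and the determinant method of Bombieri and Pila [7]. Algebraic degree as an obstacle to exact optimization appears in Bajaj [3]. Degree alone does not prove (ii), because an algorithm might form its high-degree expressions only on very long inputs. We exclude this by showing that the demand distribution is a rational function of $m$ discounted service levels. This supplies short inputs at which two critical numbers tie exactly.

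We do not settle whether the exact level can be found in ordinary polynomial time by reading the digits of the data, or in polynomially many arithmetic steps on numbers of unrestricted length.

§2 gives the notation, the model of computation and a fractile rule for the critical number. §3 proves (i), §4 proves (ii), and §5 proves (iii).

## 2. Notation and assumptions.

- $m,b$ = largest demand and production capacity, integers with $0<b<m$.
- $k=m-b$ and $\nu=\binom mb$.
- $D,D_0,D_1,\dots$ = i.i.d. one-period demands.
- $p_j=\Pr\{D=j\}$, $p=(p_0,\dots,p_m)$, and $\phi(z)=\sum_jp_jz^j$.
- $\mathcal H=\{p:\sum_jp_j=1\}$. A polynomial on $\mathcal H$ is a polynomial in $p_1,\dots,p_m$.
- $\mathcal P$ = the set of $p\in\mathcal H$ with all entries positive.
- $\|\cdot\|$ = the maximum norm, and $[z^j]$ = the coefficient of $z^j$.
- $c,h,s$ = unit production, holding and backorder costs, and $\alpha$ = discount factor.
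- $G(y)=hE(y-D)^++sE(D-y)^+$.
- $q=[s-(1-\alpha)c]/(h+s)$ and $\gamma=(1-\alpha)/(h+s)$.
- $\delta[\bar y]$ = the policy that raises stock from $x$ to the point of $[x,x+b]$ nearest $\bar y$.

A period that starts with stock $x$ and raises it to $y$ costs $c(y-x)+G(y)$, and the next period starts with $y-D$. Stock levels are integers. For $\epsilon\ge0$, the level $\bar y$ is *$\epsilon$-optimal* if the expected discounted cost of $\delta[\bar y]$ is within $\epsilon$ of the minimum from every initial stock.

**Assumption 1.** The numbers $\alpha,c,h,s$ are fixed rationals, with $0<\alpha<1$, $h>0$ and $s>c\ge0$.

**Assumption 2.** An algorithm for a given pair $(m,b)$ starts from the numbers $p_0,\dots,p_m$. In one step it may write down a rational constant, apply $+,-,\times$ or $\div$ to two numbers already present, branch on the sign of such a number, or branch on a fair coin. Each branch ends by naming an integer.

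Assumption 1 gives $0<q<1$. Unspecified constants depend only on its four numbers. By Assumption 2, an algorithm with at most $T$ steps is a tree of depth at most $T$. It cannot round a number or separate a numerator from its denominator. It *finds* an $\epsilon$-optimal level on a set if, at each rational $p$ in the set, it never divides by zero and names such a level with probability greater than $1/2$.

The *length* of a fraction in lowest terms is the least integer $L\ge1$ such that its numerator and denominator are at most $2^L$ in absolute value. The length of a vector is the largest length of its entries. A nondecreasing integer function $\Lambda(L)\ge L$ is a *length bound* for an algorithm if inputs of length at most $L$ produce only numbers of length at most $\Lambda(L)$, whatever the coins show. A family of algorithms is *strongly polynomial* if, for some constant $a$, it takes at most $m^a$ steps and has length bound $(mL)^a$ (cf. Tardos [14]).

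Let $v(x)$ be the minimal cost from stock $x$, and put $J(y)=cy+G(y)+\alpha Ev(y-D)$. As in [10], the $n$-period versions satisfy $v_0=0$ and

$$
J_n(y)=cy+G(y)+\alpha Ev_{n-1}(y-D),\qquad v_n(x)=-cx+\min_{x\le y\le x+b}J_n(y).\tag{1}
$$

Define the shortfalls by $Z_0=0$ and $Z_{t+1}=(Z_t+D_t-b)^+$. Let $N$ be independent of the demands, with $\Pr\{N=t\}=(1-\alpha)\alpha^t$ for $t\ge0$. Put

$$
M=Z_N,\qquad F(y)=F_p(y)=\Pr\{M+D\le y\}.
$$

The following lemma is the discrete form, with error terms, of results in [10].

**Lemma 1.** (a) Every level $\bar y$ is $\epsilon$-optimal for $\epsilon=[J(\bar y)-\min J]/(1-\alpha)$.

(b) If $\bar y$ is $\epsilon$-optimal, then $F(\bar y-1)-\gamma\epsilon\le q\le F(\bar y)+\gamma\epsilon$.

(c) If $F(\bar y-1)\le q\le F(\bar y)$, then $\bar y$ is optimal.

**Proof.** (a) From level $y$, the cost of period $t$ under any policy is nonnegative and $O(|y|+(t+1)m)$. Hence

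$$
0\le J(y)-J_n(y)=O\big((|y|+nm)\alpha^n\big).\tag{2}
$$

Both operations in (1) preserve convexity on the integers. So $J$ is convex, and $v,J$ satisfy the limiting form of (1). Since $J(y)\ge cy+G(y)$, it has a minimizer $y^*$, and $\delta[y^*]$ attains the minimum in the optimality equation.

In any state, the actions of $\delta[\bar y]$ and $\delta[y^*]$ either coincide or both lie between $\bar y$ and $y^*$. So $\delta[\bar y]$ exceeds that minimum by at most $J(\bar y)-J(y^*)$. Summing the discounted excesses gives (a).

(b) From $x=y$ or $x=y-1$, the policy $\delta[y]$ holds $y-Z_t$ after production in period $t$. Its production after period $0$ does not depend on $y$. Its cost is therefore $K(y)-cx$, where

$$
K(y)=cy+(1-\alpha)^{-1}EG(y-M)+\text{constant},\qquad K(y+1)-K(y)=[F(y)-q]/\gamma.
$$

Compare $\delta[\bar y]$ with $\delta[\bar y+1]$ at $x=\bar y$, and with $\delta[\bar y-1]$ at $x=\bar y-1$. This gives $K(\bar y)\le K(\bar y\pm1)+\epsilon$, which is (b).

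(c) Here $\bar y$ minimizes $K$, so $J(\bar y)\le K(\bar y)\le K(y^*)=J(y^*)$. Apply (a). ∎

Since $0\le M+D\le m(N+1)$, all optimal levels lie in $[0,C_0m]$ for a constant $C_0$. An algorithm that computes an optimal level as a number can thus name it in $O(m)$ further steps.

We use discrete demand, as in [9], because with a density an exact answer can be unavailable for a trivial reason. If $D$ is uniform on $[b,b+1]$ and $\alpha=q=1/2$, then $F(b+x)=e^{x/2}-1$ for $0\le x\le1$. The $q$-fractile is then the transcendental number $b+2\ln(3/2)$.

## 3. The switching surfaces.

In this section we parameterize the sets

$$
\Sigma_y=\{p\in\mathcal P:F_p(y)=q\},\qquad 0\le y<m,
$$

on which the levels $y$ and $y+1$ tie, and we bound their degrees. Each is nonempty, because $F_p(y)$ is continuous in $p$, equals $1$ when $D\equiv0$, and equals $0$ when $D\equiv m$.

For $\xi=(\xi_0,\dots,\xi_{m-1})\in\mathbb C^m$, put $\eta_j=1-\alpha+\alpha\xi_{b+j}$ for $0\le j<k$, and $\eta(z)=\sum_{j<k}\eta_jz^j$. Assume $\eta_0\ne0$. Define

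$$
B_\xi(z)=(1-\alpha)z^b-\alpha(1-z)\sum_{y<b}\xi_yz^y,
$$

and let $A_\xi$ be the unique polynomial of degree at most $k$ with

$$
(1-z)\eta(z)A_\xi(z)\equiv1\pmod{z^k},\qquad A_\xi(1)=1.
$$

The map $\xi\mapsto(A_\xi,B_\xi)$ is a bijection onto the pairs $(A,B)$ with

$$
\deg A\le k,\quad A(0)\ne0,\quad A(1)=1,\quad\deg B\le b,\quad B(1)=1-\alpha.\tag{3}
$$

Let $\pi(\xi)$ be the coefficient vector of $(z^b-A_\xi B_\xi)/\alpha$. Its entries sum to one. For $p\in\mathcal P$, write $\xi(p)=(F_p(0),\dots,F_p(m-1))$.

**Lemma 2.** Let $p\in\mathcal P$ and $\xi=\xi(p)$. Then $z^b-\alpha\phi=A_\xi B_\xi$, so that $p=\pi(\xi)$. Moreover, $B_\xi$ has $b$ zeros in $|z|<1$, and $A_\xi$ has none in $|z|\le1$.

**Proof.** Conditioning on whether $N=0$ shows that the law of $M$ is a mixture of the point $0$, with weight $1-\alpha$, and the law of $(M+D-b)^+$, with weight $\alpha$. Hence $\Pr\{M\le j\}=\eta_j$ for $j<k$. Also, for $|z|\le1$,

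$$
(z^b-\alpha\phi(z))Ez^M=(1-\alpha)z^b+\alpha\sum_{j<b}\Pr\{M+D=j\}(z^b-z^j)=B_\xi(z).
$$

By Rouché's theorem, $z^b-\alpha\phi$ has $b$ zeros in $|z|<1$ and none on $|z|=1$. These must be all the zeros of $B_\xi$, with multiplicities. So $A=(z^b-\alpha\phi)/B_\xi$ is a polynomial of degree $k$ with no zero in $|z|\le1$, and $A(z)Ez^M=1$. Since $Ez^M\equiv(1-z)\eta(z)\pmod{z^k}$, we have $A=A_\xi$. ∎

We next show that $\pi$ is locally an inverse on both sides, with explicit bounds. Let $U(p^*,T)$ denote the set of real $p\in\mathcal H$ with $\|p-p^*\|<2^{-T}$.

**Lemma 3.** There is an integer constant $C_1\ge2$ with the following properties. Let $T\ge m$ and $U(p^*,T)\subset\mathcal P$. Let $X$ be the real cube $\|\xi-\xi(p^*)\|\le2^{-2C_1T}$.

(a) The entries of $\eta_0^k\pi(\xi)$ are polynomials in $\xi$ of degree at most $m$. If $\xi\in X$ is rational with a common denominator $2^{O(T)}$, then $\pi(\xi)$ has length $O(T^2)$.

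(b) For $\xi,\xi'\in X$ we have $\|\pi(\xi)-\pi(\xi')\|\le2^{C_1T}\|\xi-\xi'\|$ and $\|\pi(\xi)-p^*\|\le2^{-T-2}$.

(c) For $\xi\in X$ and $0\le y<m$ we have $F_{\pi(\xi)}(y)=\xi_y$.

**Proof.** Modulo $z^k$,

$$
\eta_0^k/\eta(z)\equiv\sum_{i<k}\eta_0^{k-1-i}(\eta_0-\eta(z))^i.
$$

For $j<k$, the coefficient of $z^j$ is a signed sum of at most $2^j$ monomials of degree $k-1$ in $\eta_0,\dots,\eta_{k-1}$, one for each composition of $j$. Since $B_\xi$ is affine in $\xi$, the entries of $\eta_0^k\pi(\xi)$ have degree at most $k+1\le m$. Their coefficients have a common denominator $2^{O(m)}$ and total absolute value $2^{O(m)}$.

For $C_1$ large, $\|\xi\|\le2$ and $\eta_0\ge(1-\alpha)/2$ on $X$. This proves (a), and it bounds the partial derivatives of $\pi$ on $X$ by $2^{O(m)}$. Part (b) follows for $C_1$ large, because $\pi(\xi(p^*))=p^*$.

By (b), $\pi(X)\subset\mathcal P$. So for $\xi\in X$ the product $A_\xi B_\xi$ has no zero on $|z|=1$. By the argument principle, the number of zeros of $A_\xi$ in $|z|<1$ is constant on $X$, and it is zero at the center. Thus $B_\xi$ carries all $b$ zeros of the product in the disc. In view of (3), $(A_\xi,B_\xi)$ is then the factorization that Lemma 2 assigns to $\pi(\xi)$. The pair determines $\xi$, which gives (c). ∎

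**Theorem 1.** Let $0\le y<m$, and let $f$ be a nonzero polynomial on $\mathcal H$ that vanishes on a nonempty relatively open subset of $\Sigma_y$. Then

$$
\deg f\ge\binom{m-1}{b-1}\ \text{ if }y<b,\qquad\deg f\ge\binom{m-1}{k-1}\ \text{ if }y\ge b.
$$

In both cases $\deg f\ge\nu/m$. For $y<b$ the displayed bound is attained.

**Proof.** By Lemma 3, the rational function $f\circ\pi$ vanishes on an open subset of the real hyperplane $\xi_y=q$. It therefore vanishes at every complex $\xi$ with $\xi_y=q$ and $\eta_0\ne0$.

For $w\in\mathbb C^m$, put $l_i(z)=w_i+(1-w_i)z$ and define $p(w)$ by

$$
z^b-\alpha\phi(z)=(1-\alpha)\prod_{i=1}^ml_i(z)=(1-\alpha)\sum_{j=0}^me_j(w)(1-z)^jz^{m-j},\tag{4}
$$

where the $e_j$ are the elementary symmetric functions. The polynomials $(1-z)^jz^{m-j}$ form a basis, so (4) is an affine bijection between $(e_1,\dots,e_m)$ and the complex points of $\mathcal H$. Hence $\tilde f(w)=f(p(w))$ is a nonzero symmetric polynomial whose degree in $w_1$ is at most $\deg f$.

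If no $w_i$ is zero, the pair $A=\prod_{i>b}l_i$, $B=(1-\alpha)\prod_{i\le b}l_i$ satisfies (3). It thus determines a point $\xi$ with $\pi(\xi)=p(w)$. Write $\theta(w)=\xi_y-q$. Then

$$
\theta(w)=0\ \text{ and }\ w_1\cdots w_m\ne0\quad\text{imply}\quad\tilde f(w)=0.\tag{5}
$$

Put $\kappa=(1-\alpha)/\alpha$. There are two cases.

(A) $y<b$. Here

$$
\theta=-q-\kappa\,[z^y]\frac{l_1(z)\cdots l_b(z)}{1-z}.
$$

This is symmetric in $w_1,\dots,w_b$ and affine in each of them. At a zero-one vector $(w_1,\dots,w_b)$ with $j$ zeros, it equals $-q-\kappa$ if $j\le y$ and $-q$ if $j>y$. So it is nonconstant and involves all $b$ variables.

We claim that $\theta$ is irreducible. Its irreducible factors involve disjoint sets of variables, and these sets form a partition invariant under all permutations. If $\theta$ were reducible, we would have $b\ge2$, the sets would be singletons, and $\theta$ would be a constant multiple of $\prod_{i\le b}(w_i-t)$ for some $t$. Its values for $j=0,\dots,b$ would then form a geometric progression. But exactly one of their $b$ successive ratios differs from $1$. This proves the claim.

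By (5) and the Nullstellensatz, $\theta$ divides $w_1\cdots w_m\tilde f$. Since $\theta(0)\ne0$, it divides $\tilde f$.

(B) $y\ge b$. With $u_i=1/w_i$,

$$
\theta=-q-\kappa+\frac1\alpha\,[z^{y-b}]\frac1{1-z}\prod_{i>b}\frac{u_i}{1-(1-u_i)z}.
$$

This is a polynomial in $u_{b+1},\dots,u_m$. It equals $1-q$ when all $u_i=1$, and it equals $-q-\kappa$ whenever some $u_i=0$. So it has an irreducible factor $\theta_1$, which is a nonzero constant on each hyperplane $u_i=0$. Consequently $\theta_1$ involves every one of the $k$ variables and is divisible by none of them.

Clearing denominators in $\theta_1(1/w_{b+1},\dots,1/w_m)$ gives an irreducible polynomial that involves exactly $w_{b+1},\dots,w_m$ and is divisible by none of them. By (5) it divides $\tilde f$.

Now permute the variables. In case (A), for each set of $b$ variables, $\tilde f$ has an irreducible factor involving exactly that set. Of these distinct factors, $\binom{m-1}{b-1}$ involve $w_1$. Case (B) is the same with $k$ in place of $b$. This proves the bounds, which equal $b\nu/m$ and $k\nu/m$.

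Finally, for $y<b$, multiply the copies of $\theta$ over all sets of $b$ variables. The product is symmetric and has degree $\binom{m-1}{b-1}$ in $w_1$. It is therefore a polynomial of that total degree in $e_1,\dots,e_m$, and hence in $p$. By Lemma 2 it vanishes on $\Sigma_y$. ∎

**Corollary 1.** Let $0\le y<m$. Suppose that, near some point of $\Sigma_y$, the signs of finitely many real polynomials determine whether the smallest optimal level exceeds $y$. Then one of them has degree at least $\nu/m$.

**Proof.** Discard the zero polynomials, and suppose the rest have smaller degree. By Lemma 2 and Theorem 1, none of them, composed with $\pi$, vanishes identically on $\xi_y=q$. So there is a point of this hyperplane, with image arbitrarily near the given point, at which none vanishes. Around it the signs are constant, while $F(y)-q$ takes both signs by Lemma 3(c). This contradicts Lemma 1. ∎

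## 4. Lower bound for the infinite-horizon problem.

In this section we turn the degree bound into a bound on steps and lengths. We first show that a bounded rational function of high degree cannot take many short values. The argument is the determinant method of [7]. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

**Lemma 4.** Let $R\in\mathbb Q(\tau)$ have degree $d$ and satisfy $|R|\le1$ on the complex disc $|\tau|\le1$. Suppose there are more than $d(d+1)$ rational points $\tau\in[0,1/2]$ at which $\tau$ and $R(\tau)$ both have length at most $L$. Then $d<8L$.

**Proof.** Put $r=8L$ and $n=r^2$, and suppose $d\ge r$. For any $n$ of the points, say $\tau_1,\dots,\tau_n$, let

$$
\Delta(\zeta)=\det\big[(\zeta\tau_l)^iR(\zeta\tau_l)^j\big],
$$

with rows indexed by $l$ and columns by the pairs $0\le i,j<r$. This function is holomorphic and bounded by $n^n$ on $|\zeta|\le2$.

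Expand each column in powers of $\zeta$. Terms in which two columns use the same power vanish, so $\Delta$ has a zero of order at least $n(n-1)/2$ at the origin. Since $n\ge64$, the Schwarz lemma gives

$$
|\Delta(1)|\le n^n2^{-n(n-1)/2}<2^{-n^2/4}.
$$

At $\zeta=1$, each row has a common denominator at most $2^{2rL}=2^{n/4}$. Hence $\Delta(1)=0$.

This holds for every choice of $n$ points. So there is a nonzero $\Phi\in\mathbb Q[\tau,Y]$, of degree less than $r$ in each variable, with $\Phi(\tau,R(\tau))=0$ at all the given points. Write $R=f/g$ in lowest terms. The polynomial $g^{r-1}\Phi(\tau,f/g)$ has degree at most $(r-1)(d+1)<d(d+1)$, so it vanishes identically. By Gauss's lemma, $gY-f$ divides $\Phi$. Thus $d<r$, a contradiction. ∎

The main result is local. It applies even to an algorithm designed only for distributions near one tie.

**Theorem 2.** There is an integer constant $C$ with the following property. Let $0\le y<m$ and $p^*\in\Sigma_y$, and let $T\ge m$ be an integer with $U=U(p^*,T)\subset\mathcal P$. Suppose an algorithm finds an $\epsilon$-optimal level on $U$ in at most $T$ steps, with length bound $\Lambda$ on $U$. Put $L_1=CT\Lambda(CT^2)$. Then

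$$
\epsilon\ge2^{-L_1}\qquad\text{or}\qquad\Lambda(L_1)>\frac{\nu}{8m}.
$$

**Proof.** *A short generic tie.* Represent each number in the tree as a fraction $f/g$ of polynomials on $\mathcal H$, using the usual rules without cancellation. Their degrees are at most $2^T$, and $g(p)\ne0$ at each input $p$ on which the number is actually formed. The tree has at most $3^T$ sign tests.

Consider those numerators $f$ of tested numbers for which $f\circ\pi$ is not identically zero on the hyperplane $\xi_y=q$. After powers of $\eta_0$ are cleared, the product of these compositions is a nonzero polynomial on the hyperplane, of degree at most $m6^T$ by Lemma 3(a). It cannot vanish on a whole grid with more than $m6^T$ points per side.

Hence the product is nonzero at some rational $\xi^0$ with $\xi^0_y=q$ and common denominator $2^{O(T)}$, lying in the cube concentric with $X$ and of half its radius. Put $p^0=\pi(\xi^0)$. By Lemma 3, $p^0\in\Sigma_y\cap U$, and its length is at most $CT^2$ for $C$ large.

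*Stability.* Put $L_0=\Lambda(CT^2)$ and $\rho=2^{-5L_0(T+1)}$. Fix the outcomes of the coins and run the algorithm on $p^0$. Every number in the run is zero or has absolute value in $[2^{-L_0},2^{L_0}]$.

Apply the same sequence of arithmetic operations to a complex $p\in\mathcal H$ with $\|p-p^0\|\le\rho$. If two operands have errors at most $e\le2^{-L_0-1}$, their sum, difference, product or quotient has error at most $2^{3L_0+2}e\le2^{5L_0}e$. By induction, no divisor vanishes, and

$$
\text{every number stays within }2^{-5L_0}\text{ of its value at }p^0.\tag{6}
$$

Call a test in the run *critical* if its numerator is a nonzero polynomial that vanishes at $p^0$. Every real $p\in\mathcal H$ with $\|p-p^0\|\le\rho$ lies in $U$. By (6), with the same coins, it follows the run of $p^0$ as far as the first critical test, or to the end if there is none. There are two cases.

(A) *No run on $p^0$ has a critical test.* Let $\sigma=2^{-2C_1T-1}\rho$. Change coordinate $y$ of $\xi^0$ to $q\pm\sigma$, and let $p^\pm$ be the images under $\pi$. By Lemma 3 these points are rational, lie within $\rho$ of $p^0$, and satisfy $F_{p^\pm}(y)=q\pm\sigma$.

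The algorithm has the same output distribution at both points and succeeds with probability greater than $1/2$ at each. So some level $\bar y$ is $\epsilon$-optimal for both. Apply Lemma 1(b) at $p^-$ if $\bar y\le y$, and at $p^+$ if $\bar y>y$. Either way $\gamma\epsilon\ge\sigma$. Thus $\epsilon\ge2^{-L_1}$ for $C$ large.

(B) *Some run on $p^0$ has a critical test.* Fix its coins, and let $f/g$ be the number examined at its first critical test. By the choice of $\xi^0$, the function $f\circ\pi$ vanishes identically on $\xi_y=q$. This remains true after common factors of $f$ and $g$ are cancelled, since those factors do not vanish at $p^0$. So we may take $f$ and $g$ coprime. By Lemma 2, $f$ vanishes on $\Sigma_y$, and Theorem 1 gives

$$
\nu/m\le d:=\max(\deg f,\deg g)\le2^T.
$$

We now restrict $f/g$ to a line through $p^0$ without lowering its degree. Let $\omega_1,\dots,\omega_m$ be indeterminates, and let $\omega_0=-\sum_{j\ge1}\omega_j$. The substitution $p=p^0+\tau\omega$ is invertible once $\tau$ is inverted. So a common factor of $f(p^0+\tau\omega)$ and $g(p^0+\tau\omega)$ would be a power of $\tau$, which $g(p^0)\ne0$ excludes.

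Their resultant in $\tau$, multiplied by their leading coefficients in $\tau$, is therefore a nonzero polynomial in $\omega$ of degree $2^{O(T)}$. Choose an integer vector $\omega$ of length $O(T)$ at which it is nonzero. Scale $\omega$ by a power of $2$ so that $\|\omega\|\le\rho$ and its length is $O(TL_0)$. Then

$$
R(\tau)=f(p^0+\tau\omega)/g(p^0+\tau\omega)
$$

has degree $d$. Since $R(0)=0$, (6) gives $|R|\le1$ on $|\tau|\le1$.

Take the points $\tau=j2^{-2T-3}$ for $1\le j\le2^{2T+2}$. There are more than $d(d+1)$ of them. For $C$ large, each $\tau$ and each input $p^0+\tau\omega$ has length at most $L_1$. On that input the algorithm reaches the critical test, so it forms the number $R(\tau)$. This number therefore has length at most $\Lambda(L_1)$. Lemma 4 gives $\nu/m\le d<8\Lambda(L_1)$. ∎

In what follows, $\log_2(1/0)=\infty$.

**Corollary 2.** For every positive integer $a$ there is a constant $a'$ with the following property. If an algorithm finds an $\epsilon$-optimal level on $\mathcal P$ in at most $T$ steps, where $T\ge m$, and has length bound $(TL)^a$, then

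$$
T^{a'}\ge\min\{\log_2(1/\epsilon),\ \nu\}.
$$

**Proof.** Let $p_0=1-t$ and $p_j=t/m$ for $j\ge1$. The event $M+D=0$ requires $D=0$, and it occurs if $D,D_0,\dots,D_{N-1}$ all vanish. Hence

$$
1-t/(1-\alpha)\le F(0)\le1-t.
$$

By continuity, $F(0)=q$ for some $t$ between $(1-\alpha)(1-q)$ and $1-q$. This gives a point $p^*\in\Sigma_0$ whose entries are all at least a positive constant times $1/m$. So Theorem 2 applies after $T$ is increased by a constant. Both $L_1$ and $8m\Lambda(L_1)$ are then at most a fixed power of $T$. ∎

For $m=2b$ and $\epsilon=0$, the corollary requires $2^{\Omega(m)}$ steps.

## 5. Matching upper bounds.

In this section we show that each of the two terms in Corollary 2 is attained up to a polynomial.

We use two standard algorithms. Determinants and characteristic polynomials can be computed in polynomially many steps without division (Berkowitz [5]). Given univariate polynomials $\chi\ne0$ and $P$ of degree at most $d$, the signs of $P$ at the real roots of $\chi$, listed in increasing order of the roots, can be found in $d^{O(1)}$ steps by subresultants (Basu, Pollack and Roy [4, Chapters 8–10]). Both are deterministic, and the numbers they form have length polynomial in the dimension and the length of their data.

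**Theorem 3.** (a) For $0<\epsilon\le1/2$, the recursion (1) with $n=O(\log(m/\epsilon))$ finds an $\epsilon$-optimal level on $\mathcal P$ in $O(m^2n^2)$ steps, with length bound $O(mnL)$.

(b) A deterministic algorithm finds an optimal level on $\mathcal P$ in $\nu^{O(1)}$ steps, with length bound $(\nu L)^{O(1)}$.

**Proof.** (a) Let $\bar y$ minimize $J_n$ over $[0,C_0m]$. By (2), $J(\bar y)-\min J=O(mn\alpha^n)$. So Lemma 1(a) makes $\bar y$ $\epsilon$-optimal for some $n=O(\log(m/\epsilon))$. Each of the $n$ stages involves $O(mn)$ stock levels and $O(m)$ steps per level. All numbers have absolute value $O(mn)$ and a common denominator $2^{O(mnL)}$.

(b) Let $w_1,\dots,w_m$ be as in (4). The zero of $l_i$ is $w_i/(w_i-1)$, which lies outside the closed unit disc exactly when $\operatorname{Re}w_i>1/2$. By Lemma 2, the set $S^*$ of such indices has $k$ elements. For each set $S$ of $k$ indices, put

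$$
\lambda_S=\sum_{i\in S}w_i,\qquad A_S(z)=\prod_{i\in S}l_i(z).
$$

Then $A_{S^*}(z)=1/Ez^M$. The number $\lambda=\lambda_{S^*}$ is real, and it exceeds the real part of every other $\lambda_S$.

By (4), the companion matrix $\Gamma$ of $\prod_i(t-w_i)$ has entries affine in $p$. For a square matrix $Y$, let $Y^{(k)}$ be its matrix of $k\times k$ minors. Let $\Gamma_1$ be the coefficient of $t$ in $(I+t\Gamma)^{(k)}$, and let $\Gamma_2(z)=(\Gamma+z(I-\Gamma))^{(k)}$.

By the Cauchy–Binet formula, a triangularization of $\Gamma$ triangularizes both of these $\nu\times\nu$ matrices. Their diagonal entries are then $\lambda_S$ and $A_S(z)$, respectively. So we can compute

$$
\begin{aligned}
\chi(t)&=\det(tI-\Gamma_1)=\prod_S(t-\lambda_S),\\
H(t,z)&=\operatorname{tr}\big[\operatorname{adj}(tI-\Gamma_1)\,\Gamma_2(z)\big]=\sum_SA_S(z)\prod_{S'\ne S}(t-\lambda_{S'}).
\end{aligned}
$$

The largest real root of $\chi$ is $\lambda$, and it is simple. Hence $H(\lambda,z)=\chi'(\lambda)/Ez^M$ and $H(\lambda,0)>0$. For $0\le y\le C_0m$, the expression

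$$
P_y(t)=H(t,0)^{y+1}\left([z^y]\frac{\chi'(t)\phi(z)}{(1-z)H(t,z)}-q\right)
$$

is a polynomial of degree at most $(y+1)\nu$, and $P_y(\lambda)$ has the sign of $F(y)-q$. Find these signs and return the least $y$ with $P_y(\lambda)\ge0$. It is optimal by Lemma 1(c).

Since $m\le\nu$, the construction uses $\nu^{O(1)}$ determinants and truncated series products, each of size and degree $\nu^{O(1)}$ in at most two variables. It is followed by $O(m)$ sign determinations. The stated bounds follow. ∎

**Corollary 3.** Under Assumptions 1 and 2 the following hold.

(a) Fix a sufficiently large integer $a$, and let $0\le\epsilon\le1/2$. The least $T\ge m$ for which an $\epsilon$-optimal level can be found on $\mathcal P$ in at most $T$ steps, with length bound $(TL)^a$, is

$$
\Big(m+\min\Big\{\log_2\frac1\epsilon,\ \binom mb\Big\}\Big)^{\Theta(1)}.
$$

(b) A class of pairs $(m,b)$ has a strongly polynomial algorithm for the optimal level if and only if $\min(b,m-b)$ is bounded on the class.

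**Proof.** Part (a) combines Corollary 2 and Theorem 3. For (b), if $\min(b,m-b)\le j$ throughout the class, then $\nu\le m^j$ and Theorem 3(b) applies. Otherwise, for every $j$ the class contains pairs with $m$ arbitrarily large and $\nu\ge\binom mj$. So $\nu$ is not polynomially bounded in $m$, and Corollary 2 with $\epsilon=0$ excludes a strongly polynomial algorithm. ∎
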